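# Sparsification with exact linear constraints in arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all finite sums in a closed convex cone have ε-sparsifiers with at most $D\varepsilon^{-q}$ summands, for some $D\ge1$, $q>0$ and every $0<\varepsilon<1$. We prove that $r+O_q(D\varepsilon^{-q})$ summands suffice when the weights must also satisfy $r$ exact linear constraints. This existence theorem needs no barrier and loses no logarithm. For cones with a θ-self-concordant barrier, we prove the twice-Ramanujan bound without constraints, and the bound $r+\lceil10\theta(\varepsilon^{-1}+3/2)^2\rceil$ with constraints. For the $\ell_p$ cone over $\mathbb R^n$ with $2\le p<\infty$, we obtain $r+O(p/\varepsilon^2)$, although every self-concordant barrier has parameter at least $n^{1-2/p}/6$.

## 1 Introduction

Let $K$ be a closed convex cone in a finite-dimensional real space, and let $\preceq_K$ be its order. An ε-sparsifier of a list $v_1,\dots,v_m\in K$ with sum $e$ is a weight vector $w\in\mathbb R^m_+$ such that

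$$(1-\varepsilon)e\preceq_K\sum_iw_iv_i\preceq_K(1+\varepsilon)e.$$

Following Liu [14], let $\mathrm{sp}_K(\varepsilon,r)$ be the least support size that always suffices subject to $Aw=A\mathbf 1$, when $e\in\operatorname{ri}K$ and $\operatorname{rank}A\le r$. Put $\mathrm{sp}_K(\varepsilon)=\mathrm{sp}_K(\varepsilon,0)$. By [14, Theorem 4.1 and its proof], the same size suffices for boundary sums, and

$$\mathrm{sp}_K(\varepsilon,r)\ge r+\mathrm{sp}_K(\varepsilon).\tag{1}$$

Our main result is a converse to (1). Call a nonincreasing function $s:(0,1]\to[1,\infty)$ a *rate*, with parameters $1<\alpha\le\beta$, if

$$\alpha s(t)\le s(t/2)\le\beta s(t)\qquad(0<t\le1).$$

The basic example is $s(t)=Dt^{-q}$, with $\alpha=\beta=2^q$. A list *has rate $s$* if, for all $a\in\mathbb R^m_+$ and $0<t<1$, the list $(a_iv_i)$ has a $t$-sparsifier with at most $s(t)$ nonzero weights. This hypothesis involves no linear constraints.

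**Theorem 1.1 (Exact constraints cost only their rank).** *Suppose a list in a closed convex cone has rate $s$. For every real matrix $A$ with $m$ columns and every $0<\varepsilon<1$, the list has an ε-sparsifier $w$ with*

$$Aw=A\mathbf 1,\qquad |S|\le\operatorname{rank}A_S+C\,s(\varepsilon).$$

*Here $S=\operatorname{supp}w$, the matrix $A_S$ consists of the columns indexed by $S$, and $C$ depends only on α and β.*

For each exponent, this determines the best constrained bound of every cone from the unconstrained one, up to a constant factor.

**Corollary 1.2.** *For each $q>0$ there is $C_q$ such that, for every closed convex cone $K$ and integer $r\ge0$,*

$$\sup_{0<\varepsilon<1}\varepsilon^q\,\mathrm{sp}_K(\varepsilon)\le\sup_{0<\varepsilon<1}\varepsilon^q\big(\mathrm{sp}_K(\varepsilon,r)-r\big)\le C_q\sup_{0<\varepsilon<1}\varepsilon^q\,\mathrm{sp}_K(\varepsilon).$$

The constant in Theorem 1.1 is large. Separate arguments give small constants when there is a barrier. We use the definitions of a proper cone and a θ-self-concordant barrier from [14, Section 1], which do not require logarithmic homogeneity.

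**Theorem 1.3 (Explicit barrier bounds).** *If a proper cone $K$ has a θ-self-concordant barrier and $0<\varepsilon<1$, then*

$$\mathrm{sp}_K(\varepsilon)\le N_\theta(\varepsilon):=\left\lceil\theta\,\frac{(1+\sqrt{1-\varepsilon^2})^2}{\varepsilon^2}\right\rceil,\qquad \mathrm{sp}_K(\varepsilon,r)\le r+\left\lceil10\theta\Big(\frac1\varepsilon+\frac32\Big)^2\right\rceil.$$

*For interior sums, a deterministic procedure attains the second bound using linear algebra and at most $m+1$ exact convex minimizations.*

**Comparison with prior bounds.** Lau, Wang and Zhou [12] treat linear constraints for positive semidefinite sums. For cones with a barrier, Liu [14, Theorem 1.1] proves the support bound $\lceil(1+\eta)r+C_\eta\theta/\varepsilon^2\rceil$. The closest result is that of Friedland [9, Theorem 3.6], who obtains $\operatorname{rank}A_S+\lceil2^{14}\theta/\varepsilon^2\rceil$ for interior sums from a nonconvex minimization.

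Theorem 1.1 replaces θ in these bounds by $\sup_t t^2\mathrm{sp}_K(t)$, which by (1) is the smallest possible parameter up to a constant. This parameter is always $O(\theta)$. In Section 6 it is $O(\log n)$ for cones whose barriers all have $\theta=\Omega(n)$. The theorem also adds exact constraints to known sparsifiers for seminorms, $\ell_p$ sums and hypergraphs.

The number $N_\theta(\varepsilon)$ is the twice-Ramanujan bound of Batson, Spielman and Srivastava [4]. Liu proves it for hyperbolicity cones [14, Theorem 4.2]. Saunderson [17, Theorem 1.5] gives $\lceil4\theta/\varepsilon^2\rceil$ for logarithmically homogeneous, pairwise self-concordant barriers. Theorem 1.3 removes these additional hypotheses.

Theorem 1.1 is an existence statement, and we do not improve Liu's separation-oracle algorithm. We also leave open whether $r+N_\theta(\varepsilon)$ summands always suffice in Theorem 1.3.

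The main step toward Theorem 1.1 is Theorem 3.2, a Gaussian measure bound that depends on the dimension of the constraint kernel and not on $m$.

## 2 Covering and likelihood bounds

In Sections 2–4, the letter $C$ denotes constants depending only on α and β. Fix a list with rate $s$, and write $\delta_i$ for the coordinate vectors of $\mathbb R^m$. Set

$$Y=\Big\{y\in\mathbb R^m:\ \sum_iy_i=1,\quad\langle y,z\rangle\ge0\text{ whenever }\sum_iz_iv_i\in K\Big\},\qquad\|z\|=\max_{y\in Y}|\langle y,z\rangle|.$$

Since $v_i\in K$, the set $Y$ is a compact convex set of probability vectors. Bipolarity shows that, for $t>0$,

$$\|z\|\le t\iff-te\preceq_K\sum_iz_iv_i\preceq_Kte.\tag{2}$$

If $Y$ is empty, take $\|\cdot\|=0$. Then (2) still holds and Theorem 3.2 below is trivial, so assume $Y\ne\emptyset$. A coordinate on which all of $Y$ vanishes does not affect the seminorm, and in Sections 2–3 we delete such coordinates. By convexity, $Y$ then contains a strictly positive vector.

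For $S\subseteq[m]$, let $B_S=\{a\in\mathbb R^m_+:\operatorname{supp}a\subseteq S,\ \|a\|\le1\}$. Balls and diameters refer to $\|\cdot\|$.

**Lemma 2.1.** *For $0<t\le1$, the set $B_S$ is covered by at most $\exp(|S|/10+Cs(t))$ sets of diameter at most $t$.*

*Proof.* Let $\mathcal N(B,t)$ be the least number of balls of radius $t$ covering $B$. Put $R(t)=\max_{|J|\le s(t)}\mathcal N(B_J,t)$ for $t<1$, and $R(t)=1$ for $t\ge1$.

Let $t<1$ and $a\in B_S$. Take a $t$-sparsifier $w$ of $(a_iv_i)$ with at most $s(t)$ nonzero weights, and set $b_i=w_ia_i/(1+t)$. Then $\|a-b\|\le2t$, and $b\in B_J$ for some $J\subseteq S$ with $|J|\le s(t)$. Hence

$$\mathcal N(B_S,3t)\le\#\{J\subseteq S:|J|\le s(t)\}\cdot R(t).\tag{3}$$

In particular $\mathcal N(B_J,6t)\le2^{|J|}R(2t)$, an inequality that is trivial when $2t\ge1$. By volume comparison, a subset of $\mathbb R^J$ of diameter at most $12t$ is covered by $25^{|J|}$ balls of radius $t$. Thus $R(t)\le50^{s(t)}R(2t)$, and iteration gives

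$$\log R(t)\le\log50\sum_{l\ge0}\alpha^{-l}s(t)\le Cs(t).$$

The number of sets $J$ in (3) is at most $\sum_{J\subseteq S}10^{s(t)-|J|}=10^{s(t)}(1.1)^{|S|}$. Apply (3) at $t/6$ and use $s(t/6)\le\beta^3s(t)$. □

For a word $\omega\in[m]^n$, define

$$\pi(\omega)=\max_{y\in Y}\prod_{a=1}^ny_{\omega_a},\qquad Z_n=\sum_{\omega\in[m]^n}\pi(\omega),$$

with $Z_0=1$. This is Shtarkov's maximum-likelihood sum [18]. Every $\pi(\omega)$ is positive. Fix a maximizer $y^\omega$ for each word, including the empty word. First-order optimality on the convex set $Y$ gives

$$\sum_{a=1}^n\frac{y_{\omega_a}}{y^\omega_{\omega_a}}\le n\qquad(y\in Y).\tag{4}$$

Consequently, if $S$ is the set of letters of a nonempty word ω, then

$$\sum_{a=1}^n[0,1]\,u_a\subseteq B_S,\qquad\text{where }u_a=\frac{\delta_{\omega_a}}{n\,y^\omega_{\omega_a}}.\tag{5}$$

**Lemma 2.2.** *The sequence $Z_n$ is nondecreasing, and $Z_n\le800^n\exp(Cs(1))$.*

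*Proof.* Appending a letter $i$ gives $\pi(\omega i)\ge\pi(\omega)y_i^\omega$. Summing proves monotonicity. We claim that there is an integer $1\le n_0\le Cs(1)$ such that

$$Z_n\le200Z_{n-1}\qquad(n\ge n_0).\tag{6}$$

Suppose $Z_n>200Z_{n-1}$. Draw ω with probability $\pi(\omega)/Z_n$. For $I\subseteq[n]$, let $\omega|I$ be the corresponding subword, and put

$$f^I_a=y^{\omega|I}_{\omega_a}\big/y^\omega_{\omega_a}\qquad(a\in[n]).$$

If $a\notin I$, the probability vector $y^{\omega|I}$ does not depend on $\omega_a$. Summing over that letter first gives

$$\mathbb Ef_a^I\le\frac1{Z_n}\sum_\omega\pi\big(\omega|([n]\setminus\{a\})\big)\,y^{\omega|I}_{\omega_a}=\frac{Z_{n-1}}{Z_n}<\frac1{200}.$$

For an independent uniform subset $I$, the mean of $\sum_{a\notin I}f_a^I$ is therefore at most $n/400$. By Markov's inequality, we can fix ω so that at least half of all subsets $I$ satisfy

$$\sum_{a\notin I}f_a^I\le n/200.$$

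Call these subsets good. With the vectors of (5), put $u_I=\sum_{a\in I}u_a\in B_S$.

Suppose $I,J$ are good and $\|u_I-u_J\|\le1/200$. Pairing with $y^{\omega|I}$ yields

$$\sum_{a\in I\setminus J}f_a^I\le\sum_{a\in J\setminus I}f_a^I+\frac n{200}\le\frac n{100}.$$

Inequality (4) for the word $\omega|I$, tested at $y^\omega$, gives $\sum_{a\in I}1/f_a^I\le n$. By Cauchy–Schwarz, $|I\setminus J|\le n/10$. Exchanging $I$ and $J$ shows that $|I\triangle J|\le n/5$.

By Hoeffding's inequality, a Hamming ball of radius $n/5$ contains at most a fraction $\exp(-0.18n)$ of all subsets. Lemma 2.1 at $t=1/200$ now gives

$$1/2\le\exp\big(-0.18n+0.1n+Cs(1/200)\big).$$

Since $1\le s(1/200)\le\beta^8s(1)$, this forces $n\le Cs(1)$ and proves (6).

For two words $\omega,\omega'$ of length $n$, the vector $(y^\omega+y^{\omega'})/2$ shows that $\pi(\omega\omega')\ge4^{-n}\pi(\omega)\pi(\omega')$. For $n\ge n_0$ we obtain

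$$Z_n^2\le4^nZ_{2n}\le800^nZ_n.$$

Monotonicity handles $n<n_0$. □

## 3 Gaussian measure in a subspace

Let $g$ be a centered Gaussian vector in $\mathbb R^m$, possibly degenerate, and fix $t>0$. Writing $wg$ for the coordinatewise product, define

$$\Phi(w)=\frac1{\mathbb P[\|wg\|\le t]}.$$

This is finite for every $w\in\mathbb R^m$. We use three classical results.

- Ball's form of Busemann's theorem [2]: if $h\ge0$ is even and log-concave with $0<\int h<\infty$, then $u\mapsto(\int_0^\infty h(\sigma u)\,d\sigma)^{-1}$ is a norm.
- Anderson's inequality [1]: translating a symmetric convex set does not increase its centered Gaussian measure.
- Šidák's inequality [19]: $\mathbb P[|g_i|\le1\text{ for all }i\in S]\ge\prod_{i\in S}\mathbb P[|g_i|\le1]$.

The next lemma is a Gaussian analogue of the convexity of reciprocal polar volume along shadow systems [7].

**Lemma 3.1.** *The function Φ is convex in each coordinate separately.*

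*Proof.* Fix all coordinates except $w_i$, and let $w'=w-w_i\delta_i$. If $g_i=0$ almost surely, then Φ does not depend on $w_i$. Otherwise let φ be the density of $g_i$, and write $g=g_ic+g'$, with $c$ deterministic and $g'$ independent of $g_i$. Define

$$h(\sigma,\tau)=\varphi(\sigma)\,\mathbb P\big[\|w'(\sigma c+g')+\tau\delta_i\|\le t\big].$$

This function is even, and it is log-concave by Prékopa's theorem on marginals. It is positive near the origin, and its integral is at most $2t/\|\delta_i\|$. Finally,

$$\frac1{\Phi(w)}=2\int_0^\infty h(\sigma,\sigma w_i)\,d\sigma.$$

By Ball's theorem, $\Phi(w)$ is a norm of the vector $(1,w_i)$. □

**Theorem 3.2 (Small balls at low rank).** *Suppose the list has rate $s$. Let $0<t\le1$ and $j\ge s(t)$. If the covariance of $g$ has rank at most $j$ and diagonal entries at most 1, then*

$$\mathbb P[\|g\|\le t]\ge\exp(-Cj).$$

*Proof.* Draw $k$ from the Poisson law of mean $j$, and then draw ω uniformly from $[m]^k$. The vector $W=(m/j)\sum_{a\le k}\delta_{\omega_a}$ has independent coordinates of mean 1. As in Reis and Rothvoss's use of separate convexity [16, Lemma 12], Jensen's inequality applies one coordinate at a time:

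$$\Phi(\mathbf 1)\le\mathbb E\,\Phi(W).\tag{7}$$

Fix $k\ge1$ and ω, and put $w=(m/k)\sum_a\delta_{\omega_a}$, so that $W=(k/j)w$. In dimension at most $j$, shrinking a set toward the origin by a factor $\lambda\ge1$ divides its centered Gaussian measure by at most $\lambda^j$. Therefore

$$\Phi(W)\le\max\{1,k/j\}^j\,\Phi(w)\le\exp(k)\,\Phi(w).\tag{8}$$

Let $E$ be the set of $x\in\mathbb R^m$ with $|x_{\omega_a}|\le1$ for all $a$. Šidák's inequality gives $\mathbb P[g\in E]\ge(2/3)^k$. Take $u_a$ from (5) and put $\rho_a=m\,y^\omega_{\omega_a}$. For $x\in E$,

$$wx=\sum_a\rho_ax_{\omega_a}u_a\in\sum_a[-\rho_a,\rho_a]\,u_a.$$

Each interval $[-\rho_a,\rho_a]$ is covered by at most $1+2\rho_a$ unit intervals. By (5) and Lemma 2.1, the set $\{wx:x\in E\}$ is thus covered by at most

$$\exp(k/10+Cj)\prod_a(1+2\rho_a)$$

sets of diameter at most $t$. The preimage of each such set under $x\mapsto wx$ lies in a translate of $\{x:\|wx\|\le t\}$. By Anderson's inequality, it has probability at most $1/\Phi(w)$. Hence

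$$\Phi(w)\le2^k\exp(Cj)\prod_a(1+2\rho_a).\tag{9}$$

Now average over ω with $k$ fixed. Since $\prod_{a\in I}y^\omega_{\omega_a}\le\pi(\omega|I)$,

$$\mathbb E_\omega\prod_a(1+2\rho_a)\le\sum_{I\subseteq[k]}(2m)^{|I|}\,\mathbb E_\omega\pi(\omega|I)=\sum_{I\subseteq[k]}2^{|I|}Z_{|I|}\le3^kZ_k.$$

The dependence on $m$ has cancelled. Combining this with (8), (9), Lemma 2.2 and $s(1)\le j$ gives

$$\mathbb E[\Phi(W)\mid k]\le\exp(Cj)\,b^k$$

for an absolute constant $b$. This also holds for $k=0$, because $\Phi(0)=1$. Since $\mathbb Eb^k=\exp((b-1)j)$, inequality (7) completes the proof. □

## 4 Reduction of the nullity

Gaussian measure yields partial colorings of the cube [10]. We need a version for polytopes with arbitrarily many facets. We follow Friedland's scheme [9, Section 3], which subtracts a quadratic in the John metric from a barrier and tracks the nullity of the constraints. In place of his barrier we use the Cramér transform of a restricted Gaussian measure, an analogue of the entropic barrier [6].

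**Lemma 4.1.** *Let $Q\subseteq\mathbb R^j$ be closed, convex and symmetric, with standard Gaussian measure $\gamma(Q)\ge\exp(-cj)$. Let $P$ be a polytope containing $0$ and contained in the centered Euclidean ball of radius $\sqrt j$. For $M=\exp(2c+3/2)$, the set $MQ$ meets a face of $P$ of dimension at most $j/2$.*

*Proof.* Define

$$\Lambda(\zeta)=\log\int_Q\exp\langle\zeta,z\rangle\,d\gamma(z),\qquad G(x)=\sup_\zeta\big(\langle\zeta,x\rangle-\Lambda(\zeta)\big).$$

The function $G$ is lower semicontinuous, and symmetry gives $G(0)=-\log\gamma(Q)\le cj$. Sending ζ to infinity along a separating normal shows that $G=+\infty$ outside $\operatorname{int}Q$.

For $x\in\operatorname{int}Q$, the supremum is attained at a unique ζ. The probability measure proportional to $1_Q(z)\exp\langle\zeta,z\rangle\,d\gamma(z)$ has mean $x$ and a positive definite covariance Σ. Legendre duality shows that $G$ is smooth at $x$ with $\nabla^2G(x)=\Sigma^{-1}$. Moreover, $G(x)$ is the relative entropy of this measure with respect to γ. Gaussians maximize entropy at fixed covariance, so the eigenvalues $\lambda_l$ of Σ satisfy

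$$G(x)\ge\tfrac12\sum_l(\lambda_l-1-\log\lambda_l).\tag{10}$$

Let $x$ minimize $G(x)-M^2\|x\|_2^2/2$ over $P/M$. Comparison with $0$ gives $G(x)\le(c+1/2)j$, and in particular $x\in\operatorname{int}Q$.

Let $k$ be the dimension of the smallest face of $P/M$ containing $x$. On the direction space of that face, second-order optimality gives $\langle\xi,\Sigma^{-1}\xi\rangle\ge M^2\|\xi\|_2^2$. Thus at least $k$ eigenvalues of Σ are at most $M^{-2}$. All terms in (10) are nonnegative, so

$$(c+1/2)j\ge k(\log M-1/2)=k(2c+1).$$

The point $Mx$ has the required properties. □

*Proof of Theorem 1.1.* Begin with $w=\mathbf 1$. At each stage let $S=\operatorname{supp}w$, $L=\ker(A_S\operatorname{diag}(w_S))$, and $j=\dim L=|S|-\operatorname{rank}A_S$. Stop when $j\le C_0s(\varepsilon)$, where $C_0\ge1$ is chosen below.

Otherwise take the largest integer $l\ge0$ with $\beta^ls(\varepsilon)\le j$. Put $t=2^{-l}\varepsilon$ and $q=\log_2\beta$. Then

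$$s(t)\le j,\qquad t\le2\varepsilon\,(s(\varepsilon)/j)^{1/q}.\tag{11}$$

Let $P=L\cap[-1,1]^S$. John's theorem provides a Euclidean structure on $L$ whose unit ball $B$ satisfies $B\subseteq P\subseteq\sqrt j\,B$. By the first inclusion, every coordinate of the standard Gaussian vector on $L$ has variance at most 1.

The list $(w_iv_i)_{i\in S}$ again has rate $s$. Apply Theorem 3.2 to its seminorm, and then Lemma 4.1 to $Q=\{x\in L:\|x\|\le t\}$. We obtain $x\in P$, in a face of dimension at most $j/2$, with $\|x\|\le Mt$. Here $M$ depends only on α and β.

Let $L_\pm=\{\xi\in L:\xi_i=0\text{ whenever }x_i=\pm1\}$. The smallest face containing $x$ has direction space $L_+\cap L_-$, so $\dim L_++\dim L_-\le3j/2$. Replacing $x$ by $-x$ if necessary, assume $\dim L_-\le3j/4$.

Replace $w_i$ by $w_i(1+x_i)$ for $i\in S$. The weights remain nonnegative, $Aw$ is unchanged, and the new nullity is $\dim L_-$. By (2), the new sum lies between $1-Mt$ and $1+Mt$ times the old sum.

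The nullities decrease geometrically, so the process stops. By (11), the errors $Mt$ of all steps add up to at most

$$2M\varepsilon\,C_0^{-1/q}\sum_{h\ge0}(3/4)^{h/q}.$$

Choose $C_0$ to make this at most $\varepsilon/2$. The final sum then lies between $(1-\varepsilon/2)e$ and $\exp(\varepsilon/2)e\preceq_K(1+\varepsilon)e$. □

*Proof of Corollary 1.2.* The first inequality is (1). If $K$ is a subspace, every weight vector is a sparsifier, and conic Carathéodory gives $\mathrm{sp}_K(\varepsilon,r)\le r$. Otherwise $D=\sup_t t^q\mathrm{sp}_K(t)$ satisfies $1\le D\le\dim K$. Since $\mathrm{sp}_K$ also bounds boundary sums, every list in $K$ has rate $Dt^{-q}$. Apply Theorem 1.1. □

## 5 Explicit bounds from a barrier

Let $K$ be proper. We say that $H$ is a *positivity function of degree* $\theta>0$ if:

1. $H$ is continuous, positive and differentiable on $\operatorname{int}K$, and extends continuously by zero to the whole space;
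2. this extension is nondecreasing and convex along every direction in $K$;
3. $H(\rho z)\ge\rho^\theta H(z)$ for $0<\rho\le1$.

By [14, Lemma 2.1], a θ-self-concordant barrier ϕ gives the positivity function $H=\exp(-\phi)$ of degree θ. That lemma also gives

$$\sqrt{D^2\phi(z)[v,v]}\le-D\phi(z)[v]\qquad(z\in\operatorname{int}K,\ v\in K).\tag{12}$$

### 5.1 The twice-Ramanujan bound

The following theorem contains the first bound of Theorem 1.3. Its proof uses two barriers, as in [4], and compares adding a summand with deleting one, as in exchange methods for optimal design.

**Theorem 5.1.** *If a proper cone $K$ has a positivity function of degree θ, then $\mathrm{sp}_K(\varepsilon)\le N_\theta(\varepsilon)$ for $0<\varepsilon<1$.*

*Proof.* Take nonzero summands with $e\in\operatorname{int}K$. Put

$$\tau=\frac{\varepsilon}{1+\sqrt{1-\varepsilon^2}},\qquad N=\lceil\theta/\tau^2\rceil,\qquad\kappa=\Big(\frac{1+\tau}{1-\tau}\Big)^2=\frac{1+\varepsilon}{1-\varepsilon}.$$

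Suppose that no ε-sparsifier has support at most $N$. For $w\ge0$, $x=\sum_iw_iv_i$ and $\ell,u\in\mathbb R$, define

$$\Psi(w,\ell,u)=H(x-\ell e)\,H(ue-x)\,\exp\big((1+\tau)\ell-(1-\tau)u\big).$$

For $0\le k\le N$, let $M_k$ be its supremum subject to $|\operatorname{supp}w|\le k$. The point $(0,-1,1)$ shows that $M_k>0$.

The supremum is attained. Indeed, $\Psi>0$ forces $u>\max\{\ell,0\}$. It also forces $u>\kappa\ell$, since otherwise $2w/(u+\ell)$ would be an ε-sparsifier. The exponent is therefore at most $-c(u+|\ell|)$ for some $c=c(\tau)>0$. Each factor $H$ is at most $\max\{1,u-\ell\}^\theta H(e)$. Finally, $x\preceq_Kue$ bounds all weights by a fixed multiple of $u$. So Ψ tends to zero at infinity on the closed feasible set.

At a maximizer, let $a=D\log H(x-\ell e)$ and $b=D\log H(ue-x)$. Write $a_i=a(v_i)\ge0$ and $b_i=b(v_i)\ge0$. Stationarity gives

$$a(e)=1+\tau,\qquad b(e)=1-\tau,\qquad a_i=b_i\quad(i\in\operatorname{supp}w).$$

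By convexity along $v_i$, changing $w_i$ by $h$ multiplies Ψ by at least $(1+ha_i)(1-hb_i)$, provided both factors are positive.

Consider a maximizer for $M_{N-1}$. The values of $a(e)$ and $b(e)$ show that some $i$ has $a_i>0$ and $(1+\tau)b_i\le(1-\tau)a_i$. Taking $h=\tau/((1-\tau)a_i)$ gives

$$M_N\ge M_{N-1}/(1-\tau^2).\tag{13}$$

Now consider a maximizer for $M_N$. By (13), it has exactly $N$ nonzero weights. Each satisfies $w_ia_i\ge\tau$, since otherwise the choice $h=-w_i$ would give $M_{N-1}>(1-\tau^2)M_N$. Hence

$$\sigma:=a(x)=b(x)\ge N\tau\ge\theta/\tau.$$

Property 3 implies $D\log H(z)[z]\le\theta$. Applied at $x-\ell e$ and $ue-x$, this gives

$$\sigma-(1+\tau)\ell\le\tau\sigma,\qquad(1-\tau)u-\sigma\le\tau\sigma.$$

These inequalities imply $u\le\kappa\ell$, a contradiction. □

### 5.2 Deletion under exact constraints

Friedland [9] applies (12) to bound a nuclear norm of the barrier's curvature. We use the same estimate to find one inexpensive deletion at a time, and charge all deletions to a single convex potential.

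*Proof of the remaining assertions of Theorem 1.3.* Let $e\in\operatorname{int}K$. Put

$$\lambda=7\theta/\varepsilon,\qquad\sigma=(1+\varepsilon)\lambda,\qquad k=\lceil10\theta(\varepsilon^{-1}+3/2)^2\rceil.$$

Then $k-\sigma\ge10\theta(1+\varepsilon^{-1})^2$. For $\Delta=\sum_i(w_i-1)v_i$, define

$$F(w,t)=\phi(te+\Delta)+\phi(te-\Delta)+\lambda t,$$

with value $+\infty$ unless both arguments are interior. Let $t_0=2\varepsilon/7$ and $F_0=F(\mathbf 1,t_0)$. If $t\ge\varepsilon$, then $y=t/t_0\ge7/2$. Convexity of ϕ and property 3 give

$$F(w,t)\ge2\phi(te)+\lambda t\ge F_0+2\theta(y-1-\log y)>F_0+2.49\,\theta.$$

We start at $(\mathbf 1,t_0)$ and maintain $F\le F_0+2.45\,\theta$. This ensures $t<\varepsilon$, so $w$ is always an ε-sparsifier.

In each round, first minimize $F$ over $t$ and over $w\ge0$ with $Aw=A\mathbf 1$ and support contained in the current support. A minimizer exists, because the relevant sublevel set in $(\Delta,t)$ is compact and the feasible values of Δ form a polyhedron. Define $S$, $L$ and $j$ for this minimizer as in Section 4. Stop if $j\le k$.

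Otherwise put $a=-D\phi(te+\Delta)$ and $b=-D\phi(te-\Delta)$. Stationarity in $t$ gives $(a+b)(e)=\lambda$. Let $\langle\cdot,\cdot\rangle_*$ be the Hessian at $0$ of $x\mapsto F(w(1+x),t)$ on $\mathbb R^S$, with seminorm $|\cdot|_*$. By (12),

$$\sum_{i\in S}|\delta_i|_*\le(a+b)(e+\Delta)\le\sigma.$$

We claim that some $x\in L$ has $\min_ix_i=-1$ and $|x|_*\le\sigma/j$. If the form is degenerate on $L$, scale a nonzero null vector. Otherwise let $x^1,\dots,x^j$ be an orthonormal basis of $L$. The vector $z^i=\sum_lx_i^lx^l$ represents coordinate $i$ on $L$, and

$$j=\sum_{i\in S}\langle\delta_i,z^i\rangle_*\le\sigma\max_i|z^i|_*.$$

For a maximizing index $i$, take $x=-z^i/|z^i|_*^2$. Then $x_i=-1$ and $|x|_*\le\sigma/j$, and Cauchy–Schwarz gives $\|x\|_\infty=1$. This proves the claim.

Replace $w$ by $w(1+x)$. This preserves the constraints and strictly lowers both $|S|$ and $j$. The first derivative of $F$ in this direction vanishes by minimality. A self-concordant function exceeds its linearization by at most $-\rho-\log(1-\rho)\le\rho^2/(2(1-\rho))$ over a step of local norm $\rho<1$ [15, Section 5.1]. Each value $j>k$ occurs at most once, so the total increase of $F$ is at most

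$$\frac{\sigma^2}{2(1-\sigma/k)}\sum_{j>k}\frac1{j^2}\le\frac{\sigma^2}{2(k-\sigma)}\le\frac{49}{20}\,\theta.$$

This proves the invariant. The procedure stops within $m+1$ rounds, with $|S|\le\operatorname{rank}A_S+k$. □

## 6 Norm cones and sums of functions

### 6.1 Separation from the barrier parameter

Let $K_{p,n}=\{(t,x)\in\mathbb R\times\mathbb R^n:\|x\|_p\le t\}$.

**Corollary 6.1.** *For $2\le p<\infty$ and $0<\varepsilon<1$,*

$$\mathrm{sp}_{K_{p,n}}(\varepsilon)\le N_p(\varepsilon),\qquad\mathrm{sp}_{K_{p,n}}(\varepsilon,r)\le r+O(p/\varepsilon^2),$$

*with an absolute implied constant. Every θ-self-concordant barrier for $K_{p,n}$ has $\theta\ge n^{1-2/p}/6$.*

*Proof.* Set $H(t,x)=t^p-\|x\|_p^p$ in the interior and $H=0$ elsewhere. For $v=(u,z)\in K_{p,n}$, Hölder's inequality gives, at interior points,

$$DH[v]\ge p\Big(t^{p-1}u-\sum_l|x_l|^{p-1}|z_l|\Big)\ge0,$$

$$D^2H[v,v]=p(p-1)\Big(t^{p-2}u^2-\sum_l|x_l|^{p-2}z_l^2\Big)\ge0.$$

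A line in a direction $v\ne0$ of the cone meets the interior in an upper half-line or not at all. Extension by zero therefore preserves monotonicity and convexity, and $H$ is a positivity function of degree $p$. Theorem 5.1 and Corollary 1.2 give both support bounds.

The lower bound on θ is essentially due to Bubeck, Cohen, Lee and Li [5, Section 4], and we include the short argument. Let $f(x)=\phi(1,x)$. Its Dikin ellipsoids lie in the unit $\ell_p$ ball, so $D^2f(x)[h,h]\ge\|h\|_p^2$. Let $X$ have independent uniform coordinates in $\{\pm n^{-1/p}/2\}$. Revealing them one at a time gives

$$\mathbb Ef(X)\ge f(0)+n^{1-2/p}/8.$$

On the other hand, $\exp(-f/\theta)$ is concave and nonnegative, and $\|X\|_p=1/2$. Hence $f(X)\le f(0)+\theta\log2$. Since $8\log2<6$, the bound follows. □

For $n\ge4$ and $p=\log_2n$, every barrier has $\theta\ge n/24$. The bounds of [9, 14] then allow $r+\Omega(n)$ summands, while Corollary 6.1 gives $r+O(\varepsilon^{-2}\log n)$.

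### 6.2 Nonnegative functions

Nonnegative functions $f_1,\dots,f_m$ on any set define the closed convex cone $\{z\in\mathbb R^m:\sum_iz_if_i\ge0\}$. The ε-sparsifiers of the list $(\delta_i)$ in this cone are exactly the weights $w\ge0$ satisfying

$$(1-\varepsilon)\sum_if_i\le\sum_iw_if_i\le(1+\varepsilon)\sum_if_i\quad\text{pointwise}.\tag{14}$$

**Corollary 6.2.** *Let $\operatorname{rank}A\le r$ and $0<\varepsilon<1$. There are weights $w\ge0$ satisfying (14) and $Aw=A\mathbf 1$, with support size*

1. *$r+O(d/\varepsilon^2)$, if the $f_i$ are seminorms on $\mathbb R^d$;*
2. *$r+O_p(d/\varepsilon^2)$, if $f_i(x)=|\langle a_i,x\rangle|^p$ on $\mathbb R^d$ and $1\le p\le2$;*
3. *$r+O_p(d\,\varepsilon^{-2/p}\log^{1/p}(2/\varepsilon))$, for the same functions with $0<p<1$;*
4. *$r+O(\varepsilon^{-2}n\log n\log k)$, if $f_i(x)=c_i\max_{a,b\in E_i}(x_a-x_b)^2$, where $c_i\ge0$ and the hyperedges $E_i\subseteq[n]$ satisfy $2\le|E_i|\le k$.*

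*Proof.* Each class is closed under nonnegative scaling, and each bound at $r=0$ is a rate whose parameters depend at most on $p$. The bounds at $r=0$ are known. See [3] for seminorms, [8, Corollary 1.2 and the results recalled after it] for $p$-th powers, and [11, 13] for hypergraphs. Theorem 1.1 adds the constraints. □

In the fourth case, taking $A$ to be the weighted incidence matrix preserves every weighted vertex degree exactly, without changing the order of the support bound.
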